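# Interactive Functional Epsilon Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study coding for computing with maximal distortion when the terminals may interact. The terminals observe vector sources with a Lipschitz joint density on a cube. They exchange broadcast messages until one of them knows a smooth function of all the data to within $\epsilon$. We show that, up to $o(\log(1/\epsilon))$, the minimum rate is the entropy of a hypergraph of product sets. A deterministic scheme that handles one sample at a time and never violates the tolerance attains this rate.

For two terminals and a real-valued analytic function $f(x,y)$, the rate is $(r+o(1))\log(1/\epsilon)$, where $r$ is the generic rank of $[\nabla_xf,\ \partial_y\nabla_xf]$. Thus Abelson's rank bound, which is far from tight for exact computation, gives the leading coefficient for approximate computation once one column is added. We also find the first-order rate region with decoder feedback, for sources of equal dimension and real-valued functions with nonsingular bordered mixed Hessians.

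## 1 Introduction

Suppose $k$ terminals observe the components of $X=(X_1,\dots,X_k)$, where $X_j\in[0,1]^{m_j}$. The last terminal, the decoder, must produce an estimate $\hat Z$ with
$$\|f(X)-\hat Z\|\le\epsilon \tag{1}$$
for a function $f$ known to everyone. The terminals may speak any number of times, and all of them hear every message. We ask how many bits per sample they need when they process many independent samples together. For $k=2$ this is ordinary two-way communication. When the decoder has no data, it is distributed coding with unlimited feedback. Throughout, $f$ is $C^\infty$, $X$ has a Lipschitz density, and rates are determined up to $o(\log(1/\epsilon))$ as $\epsilon\to0$.

Basu, Seo, and Varshney solved the one-way problem on finite alphabets [1], extending Orlitsky and Roche [3]. Their rate is the entropy of a hypergraph defined by smallest enclosing balls, and [2] treats further networks without feedback. For two interacting terminals, the known expressions optimize over protocols with arbitrarily many rounds [4, 5] and are hard to evaluate. At high resolution, Misra, Goyal, and Varshney analyzed scalar quantizers with limited communication between the encoders [6].

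A separate literature counts real-valued messages. Abelson showed that a smooth protocol computing $f(x,y)$ exactly needs at least $\operatorname{rank}\partial_y\nabla_xf$ messages [7]. Bordered versions of this matrix appear in mechanism design [13]. Luo and Tsitsiklis showed that the rank bound can be very loose [8, 9]. For example, a root of $\sum_{i<n}(x_i+y_i)z^i$ needs $n$ messages although the rank is bounded. For convex optimization, they obtained bit-efficient protocols by sending quantized corrections at shrinking scales [10], an idea that we also use.

Our main result is that interaction also has a hypergraph formula, to first order. The hyperedges are the product sets on which (1) can be met. They are the rectangles of communication complexity [11], so their entropy measures the cost of checking a proposed answer. We show that finding the answer costs no more, and that block coding saves nothing further. Such statements fail for general discrete problems [11, 12].

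The formula can be evaluated geometrically. For two terminals and real-valued analytic $f$, the coefficient of $\log(1/\epsilon)$ is the generic dimension of the cone swept out by $\nabla_xf(x,y)$ as $y$ varies. For a simple eigenvalue of the sum of two symmetric $n\times n$ matrices, this coefficient is $n$. One-way coding of uniform sources needs $n(n+1)/2$.

Sec. 2 collects the tools and defines the problem. Sec. 3 states the coding theorem and proves its converse, and Sec. 4 constructs the scheme. Sec. 5 derives the rank formula and the feedback region. Sec. 6 concludes.

## 2 Preliminaries and problem setting

### 2.1 Preliminaries and notation

Logarithms are binary, and $L=\log(1/\epsilon)$. We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm, and $\operatorname{vol}$ for Lebesgue measure. The one-point space $\mathbb R^0$ has volume one. Implied constants never depend on $\epsilon$.

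Call a set *tame* if it is a Boolean combination of a bounded number of polynomial inequalities, of bounded degree, in a bounded number of variables. The coefficients are unrestricted and may depend on $\epsilon$. A map is tame if its graph is tame. We use four standard facts of semialgebraic geometry [14].

- **(T1)** A set defined from tame sets by a first-order formula of bounded length is tame.
- **(T2)** If $S$ is tame, one can choose $z$ with $(w,z)\in S$ as a tame function of $w$, wherever such a $z$ exists.
- **(T3)** A line meets a tame set in a bounded number of points and intervals. A tame real function on a line is monotone on each of a bounded number of pieces.
- **(T4)** A tame set has a null boundary, and a tame map is $C^1$ near almost every point of its domain.

We also need a consequence of Hörmander's estimate for oscillatory integrals.

**Lemma 1.** *Let $\Phi(x,z)$ be real and smooth, and let $\partial_z\nabla_x\Phi$ have rank at least $r$ at $(x_0,z_0)$. Suppose $A\times B$ lies in a sufficiently small fixed neighborhood of this point, and $\Phi(x,z)=\psi(z)+O(\epsilon)$ on $A\times B$ for some Borel $\psi$. Then $\operatorname{vol}A\operatorname{vol}B=O(\epsilon^r)$. The bound is locally uniform in any parameters on which $\Phi$ depends smoothly.*

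*Proof.* For $\omega\ge1$ and $\alpha,\beta$ supported near $x_0,z_0$,
$$\Big|\iint e^{i\omega\Phi(x,z)}\alpha(x)\beta(z)\,dx\,dz\Big|=O(\omega^{-r/2})\,\|\alpha\|_2\|\beta\|_2,$$
locally uniformly in parameters. This is [15] when the mixed Hessian is an invertible $r\times r$ matrix. The general case follows by freezing the other variables and applying Cauchy–Schwarz.

Take $\alpha=1_A$, $\beta=e^{-i\omega\psi}1_B$, and $\omega$ a small multiple of $1/\epsilon$. The left side is then at least $\frac12\operatorname{vol}A\operatorname{vol}B$, which gives the claim. ∎

### 2.2 Problem setting

Let $k\ge2$, $m=\sum_jm_j$, and $\mathcal X=[0,1]^m$. We allow $m_k=0$. The source has a Lipschitz density $p$ on $\mathcal X$. The function $f$ takes values in $\mathbb R^d$ and is $C^\infty$ near $\mathcal X$.

A *block code* acts on $N$ i.i.d. samples $X(1),\dots,X(N)$. The terminals speak in turn for finitely many rounds, whose number may depend on $N$. Each message has fixed length and is a function of the speaker's data and all earlier messages. Terminal $j$ sends $NR_j$ bits in total. The decoder forms its estimates from the transcript and $X_k^N$. As in [1], rates are achievable if codes approaching them satisfy
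$$\frac1N\sum_{i=1}^N\Pr\big[\|f(X(i))-\hat Z(i)\|>\epsilon\big]\to0 .$$
Fix positive weights $\lambda_1,\dots,\lambda_k$. Let $R_\lambda(\epsilon)$ be the infimum of $\sum_j\lambda_jR_j$ over achievable rates, and write $R(\epsilon)$ when all weights are one.

A *single-sample protocol* is deterministic, acts on one sample, and uses finitely many rounds. Each message comes from a finite prefix-free set determined by the earlier messages. The protocol must satisfy (1) for every input. Its cost is $\sum_j\lambda_j\mathbb E[\text{bits sent by }j]$, and $C_\lambda(\epsilon)$ is the infimum of this cost. Running $N$ copies in parallel and applying the law of large numbers gives
$$R_\lambda(\epsilon)\le C_\lambda(\epsilon). \tag{2}$$

## 3 Coding theorem and the product hypergraph

In [1], a hyperedge restricts only the encoder's data. With interaction, it can restrict everyone's data.

**Definition 1.** The *product $\epsilon$-characteristic hypergraph* has vertex set $\mathcal X$. A product $A=A_1\times\dots\times A_k$ of nonempty Borel sets is a hyperedge if, for every $y\in A_k$, the set $f(A_1\times\dots\times A_{k-1}\times\{y\})$ lies in a closed ball of radius $\epsilon$. The set of hyperedges is $\Gamma_\epsilon$.

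**Definition 2.** The *interactive functional $\epsilon$-entropy* is
$$H_\lambda(\epsilon)=\inf_{X\in W\in\Gamma_\epsilon}\ \sum_j\lambda_jI(X_j;W),$$
where $W$ is a random hyperedge that takes finitely many values and contains $X$ almost surely.

No Markov condition is imposed, so $W$ may be chosen with full knowledge of $X$.

**Theorem 1.** *For Lipschitz $p$, smooth $f$, and positive weights,*
$$R_\lambda(\epsilon)=H_\lambda(\epsilon)+o(L),\qquad C_\lambda(\epsilon)=H_\lambda(\epsilon)+o(L).$$
*For each $\delta\in(0,1)$ and all sufficiently small $\epsilon$, a single-sample protocol with $O(1/\delta)$ rounds has cost at most $H_\lambda(\epsilon)+\delta L$.*

Achievability rests on the following proposition, proved in Sec. 4. Put $\Lambda=\sum_j\lambda_jm_j$ and
$$\ell(A)=\sum_j\lambda_j\log\frac1{\operatorname{vol}A_j}.$$

**Proposition 1.** *Fix $K\ge1$ and $0<\eta\le1/10$. Let $\kappa=2^{-\lceil\eta L\rceil}$ and $\rho=\kappa^4$. Partition $\mathcal X$ into cubes of side $\rho$, and let $E(x)=\prod_jE_j(x_j)$ be the cube containing $x$. Define*
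$$\ell^*(x)=\inf\{\ell(A):A\in\Gamma_{K\epsilon},\ A\subseteq E(x)\}.$$
*There is a single-sample protocol with tolerance $\epsilon$, with $\lceil2/\eta\rceil+1$ rounds, and with cost at most $\mathbb E\,\ell^*(X)+(2\eta\Lambda+o(1))L$.*

Cubes whose side is a small multiple of $\epsilon$ are hyperedges, so $\ell^*=O(L)$.

*Proof of Thm. 1.* We first derive the upper bound. Let $X\in W\in\Gamma_{K\epsilon}$. Since $h(X_j\mid W,E_j)\le\mathbb E\log\operatorname{vol}(W_j\cap E_j)$,
$$\mathbb E\log\frac1{\operatorname{vol}(W_j\cap E_j(X_j))}\le I(X_j;W)+m_j\log\frac1\rho+\log\max p. \tag{3}$$
The set $W\cap E(X)$ is again a hyperedge. Hence $\mathbb E\,\ell^*(X)\le H_\lambda(K\epsilon)+4\eta\Lambda L+O(1)$, and the protocol of Prop. 1 costs at most $H_\lambda(K\epsilon)+(6\eta\Lambda+o(1))L$. This proves the claim about rounds. As $\eta$ is arbitrary,
$$C_\lambda(\epsilon)\le H_\lambda(K\epsilon)+o(L)\quad\text{for every fixed }K\ge1. \tag{4}$$

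For the converse, we condition on a variable that makes the sources independent, following Wagner and Anantharam [16]. We build it by a dyadic decomposition, as in Li and El Gamal [17].

Let $p_n$ equal the minimum of $p$ on each dyadic cube of side $2^{-n}$, and let $p_{-1}=0$. In the expansion $p=\sum_{n\ge0}(p_n-p_{n-1})$, term $n$ is a nonnegative combination of uniform densities on these cubes, with total mass $O(2^{-n})$. So there is a random cube $V$ with $H(V)<\infty$ such that $X$ is uniform on $V$ given $V$.

Take a block code with transcript $\Pi$ and average error at most $e>0$. Given $V^N$, the terminals' sequences are independent. They remain independent given any initial part of $\Pi$, because each message constrains only its speaker's data. Therefore
$$NR_j\ge I(X_j^N;\Pi\mid V^N)\ge\sum_iI(X_j(i);\Pi,V^N)-NH(V).$$
Let $J$ be an independent uniform sample index, and put $X=X(J)$ and $U=(J,\Pi,V^N)$. Then $I(X_j;U)\le R_j+H(V)$.

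We now extract a hyperedge from $U$, keeping $\epsilon$ fixed and letting $e\to0$. Divide each terminal's cube into cells of side $1/\lceil1/\epsilon\rceil$. Call a cell *heavy* if its probability given $U$ is at least $\beta=e^{1/(2k)}$. Let $\tilde W_j$ be the union of terminal $j$'s heavy cells, so that $\Pr[X\notin\tilde W]\to0$. Call $U$ *reliable* if the conditional error probability is below $\beta^k$. By Markov's inequality, $U$ is reliable with probability at least $1-\sqrt e$.

Fix a reliable $U$ and a heavy cell of the decoder. Some value of $X_k^N$, with $J$th entry $y$ in that cell, has conditional error below $\beta^{k-1}$. This value fixes the estimate $\hat z$. By independence, each product of heavy cells of the other terminals has conditional probability at least $\beta^{k-1}$. It therefore contains a point at which $\|f(\cdot,y)-\hat z\|\le\epsilon$. Since $f$ is Lipschitz, a nonempty $\tilde W$ belongs to $\Gamma_{K_0\epsilon}$, where $K_0\ge1$ depends only on $f$.

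Set $W=\tilde W$ if $U$ is reliable and $X\in\tilde W$. Otherwise let $W$ be the product cell containing $X$. Then $X\in W\in\Gamma_{K_0\epsilon}$ and $H(W\mid U)\to0$. Using $I(X_j;W)\le I(X_j;U)+H(W\mid U)$, we obtain
$$H_\lambda(K_0\epsilon)\le R_\lambda(\epsilon)+O(1). \tag{5}$$

By (2), (4), and (5), both $R_\lambda(\epsilon)$ and $C_\lambda(\epsilon)$ equal $H_\lambda(K_0\epsilon)+o(L)$. The same inequalities at tolerance $\epsilon/K_0$, with $K=K_0^2$, give $H_\lambda(\epsilon)\le H_\lambda(K_0\epsilon)+o(L)$. Since $H_\lambda$ is nonincreasing, the theorem follows. ∎

## 4 A single-sample coding scheme

This section proves Prop. 1. The difficulty is that the shape of a good hyperedge for one terminal depends on the others' data. We show that nearly optimal hyperedges can be chosen so that their shape changes much more slowly than their position. Each terminal can then correct its own part of the position while barely disturbing the others.

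### 4.1 Tame hyperedges

The first lemma replaces an arbitrary product set by a tame one. Let $n_D$ be the dimension of the space of polynomials of degree at most $D$ in $m$ variables.

**Lemma 2.** *Let $P$ be a polynomial map of degree at most $D$, and let $M>0$. Suppose $|P|\le M$ on $\prod_jA_j$, where each nonempty $A_j$ lies in a bounded box $B_j$. Then there are polynomials $q_{j,i}$ of degree at most $D$ such that*
$$S_j=\{x_j\in B_j:|q_{j,i}(x_j)|\le1\text{ for }1\le i\le n_D\}$$
*contains $A_j$, and $|P|\le(2n_D)^kM$ on $\prod_jS_j$.*

*Proof.* Consider the components of $P(\cdot,x_2,\dots,x_k)$, with $x_j\in A_j$, as polynomials in $x_1$. They form a bounded set whose span has dimension at most $n_D$. Choose a basis of the span from this set whose determinant, in absolute value, is at least half the supremum. By Cramer's rule, every member of the set has coefficients of size at most 2 in this basis.

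Let the $q_{1,i}$ be the basis elements divided by $M$, padded with zeros. Then $A_1\subseteq S_1$ and $|P|\le2n_DM$ on $S_1\times A_2\times\dots\times A_k$. Repeat for the other factors. ∎

Next we parametrize a large part of a tame set. For $S\subseteq[0,1]^n$ and $\sigma\in(0,1]^n$, put $S^n=S$ and
$$S^{i-1}=\{z\in\mathbb R^{i-1}:\{z\}\times[\phi,\phi+\sigma_i]\subseteq S^i\text{ for some }\phi\}.$$
Say that $S$ *contains a $\sigma$-box* if $S^0\neq\emptyset$. In that case, choose $\phi=\phi_i(z)$ at each level. The recursion
$$z_i=\phi_i(z_1,\dots,z_{i-1})+\sigma_iu_i \tag{6}$$
maps $u\in[0,1]^n$ into $S$. If $u$ is uniform on a subcube of side $s$, then $z$ has density at most $1/(s^n\prod_i\sigma_i)$.

**Lemma 3.** *A tame set $S\subseteq[0,1]^n$ of volume at least $\epsilon^{O(1)}$ contains a $\sigma$-box in which each $\sigma_i$ is a power of two and $\prod_i\sigma_i\ge\operatorname{vol}S/L^{O(1)}$.*

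*Proof.* Choose $\sigma_n,\dots,\sigma_1$ in turn. Consider the fibers of $S^i$ along its last coordinate. Those of length below $\frac12\operatorname{vol}S^i$ carry at most half of its volume. The remaining lengths fall into $O(L)$ dyadic ranges, so one range carries volume at least $\operatorname{vol}S^i/O(L)$.

By (T3), every fiber in that range contains a closed interval whose length is a power of two $\sigma_i$ comparable to the range. Thus $\sigma_i\operatorname{vol}S^{i-1}\ge\operatorname{vol}S^i/O(L)$, and $S^{i-1}$ is tame by (T1). Multiply these inequalities. ∎

**Lemma 4.** *Let $F$ be a tame map on $G\subseteq[0,1]^n$ with $|F|\le1$, and let $0<\kappa<1$. For all $z\in G$ outside a set of volume $O(\kappa)$, the cube $\{z':|z'-z|\le\kappa\}$ lies in $G$, and $F$ is $O(1/\kappa)$-Lipschitz on it.*

*Proof.* By (T3), the absolute value of each partial derivative of $F$ has integral $O(1)$. Let $\Sigma$ consist of the boundary of $G$, the points near which $F$ is not $C^1$, and the points where some partial derivative exceeds $1/\kappa$ in size. This set is tame by (T1). Its volume is $O(\kappa)$ by (T4) and Markov's inequality.

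Thicken $\Sigma$ by $\kappa$, one coordinate at a time. Each step preserves tameness and, by (T3), adds volume $O(\kappa)$. The cube around any remaining $z\in G$ avoids $\Sigma$, so it lies in $G$ and satisfies the derivative bound. ∎

### 4.2 A slowly varying family

We pass from smooth functions to polynomials by Taylor approximation, as in Yomdin's method [18]. Partition $\mathcal X$ into cubes $Q=\prod_jQ_j$ of side $\kappa$. On each $Q$, a polynomial $P$ of the fixed degree $D=\lceil2/\eta\rceil$ approximates $f$ within $O(\epsilon^2)$. For $\xi\in Q_1\times\dots\times Q_{k-1}$, put
$$g_\xi(x)=P(x)-P(\xi,x_k).$$

Let $K'=(2n_D)^k(2K+1)$. For $\sigma=(\sigma^1,\dots,\sigma^k)$, let $G_\sigma$ be the set of $w\in Q$ for which there exist $\xi$ and polynomials $q_{j,i}$ of degree at most $D$ with two properties. First, each set
$$S_j=\{x_j\in Q_j:|x_j-w_j|\le\rho,\ |q_{j,i}(x_j)|\le1\text{ for }1\le i\le n_D\}$$
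contains a $\sigma^j$-box. Second, $|g_\xi|\le K'\epsilon$ on $\prod_jS_j$. By (T1), $G_\sigma$ is tame, uniformly in $\epsilon$, $Q$, and $\sigma$.

We claim that every $w\in Q$ lies in some $G_\sigma$ with
$$\sum_j\lambda_j\log\frac1{\prod_i\sigma^j_i}\le\ell^*(w)+O(\log L). \tag{7}$$
Take $A\in\Gamma_{K\epsilon}$ inside $E(w)$ with $\ell(A)\le\ell^*(w)+1$. Since the weights are positive, each $A_j$ has volume at least $\epsilon^{O(1)}$. For any $\xi\in A_1\times\dots\times A_{k-1}$ we have $|g_\xi|\le(2K+1)\epsilon$ on $A$. Lemmas 2 and 3 now give (7). The entries of $\sigma$ are powers of two between $\epsilon^{O(1)}$ and 1, so only $O(L^m)$ tuples are needed. We consider only these tuples.

By (T2), choose $\xi$, the polynomials, and the functions $\phi_i$ in (6) tamely in $w\in G_\sigma$. Write the resulting parametrization in $S_j$ as
$$u_j\mapsto w_j+a_j(w,u_j),\qquad u_j\in[0,1]^{m_j}.$$
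Let $a=(a_1,\dots,a_k)$ and $g(w,u)=g_{\xi(w)}(w+a(w,u))$. Then $|a|\le\rho$ and $|g|\le K'\epsilon$.

Rescale $Q$ to the unit cube and apply Lemma 4 to $(a/\rho,\ g/(K'\epsilon))$ on $G_\sigma\times[0,1]^m$. By Fubini's theorem, the points $w\in G_\sigma$ for which every pair $(w,u)$ is exceptional fill an $O(\kappa)$ fraction of $Q$. Let $\mathcal B$ be the union of these points over all $\sigma$ and $Q$. Then $\operatorname{vol}\mathcal B=O(\kappa L^m)=o(1)$.

Call a grid cube $E$ of side $\rho$ *regular* if it is not contained in $\mathcal B$. Since $p$ is bounded, $E(X)$ is regular with probability $1-o(1)$.

For each regular $E$, fix $w^0\in E\setminus\mathcal B$, a tuple $\sigma$ given by (7) at $w^0$, and a nonexceptional pair $(w^0,u^0)$. Let $\mathcal U=\prod_j\mathcal U_j$ be the cube of side $\kappa^2$ centered at $u^0$, and let $U_j$ be uniform on $\mathcal U_j$. For $w,w'$ within $\kappa^2$ of $w^0$ and $u\in\mathcal U$, we have:

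- **(a)** $a_j(w,U_j)$ has density at most $1/v_j$, where $v_j=\kappa^{2m_j}\prod_i\sigma_i^j$.
- **(b)** $|a(w,u)-a(w',u)|=O(\rho/\kappa^2)\,|w-w'|=O(\kappa^2)\,|w-w'|$.
- **(c)** $|g(w,u)-g(w,u^0)|=O(\kappa\epsilon)$.

### 4.3 Successive refinement

We first use shared randomness to select messages from random lists, as in [19], and then remove it. A decoder with $m_k=0$ stays silent.

*Initial round.* Terminal $j$ names $E_j(x_j)$ with $m_j\log(1/\rho)$ bits. If $E(x)$ is not regular, everyone sends their input to within a small multiple of $\epsilon$. This contributes $o(L)$ to the expected cost.

Otherwise, put $T=\lceil2/\eta\rceil$ and $s_t=2\rho\kappa^t$. The terminals will construct common points $w^1,\dots,w^T$. Terminal $j$ keeps track of
$$\mu_j^t=\Pr_{U_j}\big[|x_j-w_j^t-a_j(w^t,U_j)|\le s_t\big].$$
Since $|x-w^0|\le\rho$ and $|a|\le\rho$, we have $\mu_j^0=1$.

*Encoders.* At step $t=0,\dots,T-1$, terminal $j$ considers the $n_j=(2/\kappa+1)^{m_j}$ corrections $\Delta\in s_{t+1}\mathbb Z^{m_j}$ with $|\Delta|\le s_t$. It assigns them the masses
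$$\mu(\Delta)=\Pr_{U_j}\big[|x_j-w_j^t-\Delta-a_j(w^t,U_j)|\le s_{t+1}/2\big].$$
These masses sum to at least $\mu_j^t$. Hence, for some $b\ge1$, there are $b$ corrections with
$$\mu(\Delta)\ge\frac{\mu_j^t}{b(1+\ln n_j)}. \tag{8}$$
Otherwise, sorting the masses and summing the harmonic series would give a total below $\mu_j^t$.

The terminal fixes such a set of $b$ corrections. It sends the position of the first of them, $\Delta_j$, in a fresh shared random ordering of all $n_j$ corrections. The expected position is $(n_j+1)/(b+1)\le n_j/b$. The position is encoded by its binary length followed by its digits. Given the input and the past, the expected message length is therefore at most $\log(n_j/b)+O(\log L)$. Everyone then sets
$$w^{t+1}=w^t+(\Delta_1,\dots,\Delta_k).$$

*Decoder.* The output is $P(\xi(w^T),x_k)+g(w^T,u^0)$.

*Analysis.* The total displacement is at most $\sum_ts_t\le4\rho\le\kappa^2$, so (a)–(c) apply throughout. By (b), step $t$ changes $a$ by $O(\kappa^2)s_t$, which is at most $s_{t+1}/2$ for small $\epsilon$. Consequently $\mu_j^{t+1}\ge\mu(\Delta_j)>0$. Together with (8), this gives
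$$\log\frac{n_j}b\le m_j\log\frac1\kappa+\log\frac{\mu_j^{t+1}}{\mu_j^t}+O(\log L).$$
The ratios telescope, and $\mu_j^T\le(2s_T)^{m_j}/v_j$ by (a). Including the initial round, terminal $j$ sends on average at most
$$m_j\log\frac1\rho+Tm_j\log\frac1\kappa+\log\frac{(4\rho\kappa^T)^{m_j}}{v_j}+O(\log L)=\log\frac1{v_j}+O(\log L)$$
bits. By (7), the weighted total is at most $\ell^*(x)+2\eta\Lambda L+O(\log L)$.

It remains to check the tolerance. Since every $\mu_j^T$ is positive, there is $u\in\mathcal U$ for which $\tilde x=w^T+a(w^T,u)\in Q$ is within $s_T=O(\epsilon^2)$ of $x$. Using the Taylor approximation, the Lipschitz continuity of $f$, and (c),
$$f(x)=P(\xi(w^T),\tilde x_k)+g(w^T,u)+O(\epsilon^2)=P(\xi(w^T),x_k)+g(w^T,u^0)+O(\kappa\epsilon).$$
For small $\epsilon$, (1) thus holds for every input and every choice of the orderings. Fixing the orderings that minimize the expected cost makes the protocol deterministic. This proves Prop. 1. ∎

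## 5 Properties of $R(\epsilon)$

The coding theorem reduces the rate to a local question about volumes.

**Corollary 1.** *Let $c\ge0$ be bounded, and locally constant on an open set $\mathcal O\subseteq\mathcal X$ of full measure. Suppose each point of $\mathcal O$ has a neighborhood and a constant $K\ge1$ such that, for small $\epsilon$:*

1. *Every $A\in\Gamma_\epsilon$ in the neighborhood has $\ell(A)\ge cL-K$.*
2. *Every cube of side $\rho\ge\sqrt\epsilon$ in the neighborhood contains some $A\in\Gamma_{K\epsilon}$ with $\ell(A)\le cL+K\log(2/\rho)$.*

*Then $R_\lambda(\epsilon)$ and $C_\lambda(\epsilon)$ both equal $(\mathbb E\,c(X)+o(1))L$.*

*Proof.* Cover a compact subset of $\mathcal O$ of probability at least $1-\delta$ by finitely many such neighborhoods. Inequality (3) holds for any grid. Applied to a sufficiently fine fixed grid, it and condition 1 give $H_\lambda(\epsilon)\ge(\mathbb E\,c-O(\delta))L-O(1)$.

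Condition 2 and Prop. 1, with $\eta$ tending to zero after $\epsilon$, give $\limsup C_\lambda(\epsilon)/L\le\mathbb E\,c+O(\delta)$. Let $\delta\to0$ and use Thm. 1. ∎

### 5.1 A rank formula for two terminals

Let $k=2$ and $d=1$. Write $x$ for the encoder's input and $y$ for the decoder's input, and define
$$r(x,y)=\operatorname{rank}\big[\nabla_xf,\ \partial_{y_1}\nabla_xf,\ \dots,\ \partial_{y_{m_2}}\nabla_xf\big].$$
This is the rank of the map $(y,\theta)\mapsto\theta\nabla_xf(x,y)$ at $\theta\neq0$.

**Theorem 2.** *Suppose $r$ is locally constant on an open set of full measure. Then*
$$R(\epsilon)=\big(\mathbb E\,r(X,Y)+o(1)\big)\log\frac1\epsilon,$$
*and single-sample protocols attain this rate. For analytic $f$ the assumption always holds, and the coefficient is the generic rank for every Lipschitz density.*

*Proof.* Where $\nabla_xf=0$ and $r\ge1$, some component of $\nabla_xf$ has a nonzero derivative. These points lie locally in hypersurfaces and form a null set. We may therefore work near a point where $r$ is constant and either $r=0$ or $\nabla_xf\ne0$. If $r=0$, then $f$ is locally independent of $x$, and both conditions of Cor. 1 are immediate. So assume $\nabla_xf\neq0$.

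Put $z=(y,\theta)$, with $\theta$ near 1, and $\Phi(x,z)=\theta f(x,y)$. The mixed Hessian $M=\partial_z\nabla_x\Phi$ has constant rank $r$.

For condition 1, take a hyperedge $A_1\times A_2$ and a point $x'\in A_1$. Then $\Phi(x,z)=\theta f(x',y)+O(\epsilon)$ for $x\in A_1$, $y\in A_2$, and $\theta$ in a fixed small interval. Lemma 1 gives $\operatorname{vol}A_1\operatorname{vol}A_2=O(\epsilon^r)$.

For condition 2, we use the classical foliation of a constant-rank canonical relation [20]. The two-form
$$\Omega=d(\nabla_z\Phi\cdot dz)=\sum_{i,l}M_{il}\,dx_i\wedge dz_l$$
is closed and has constant rank. Its kernel $\ker M^{\mathsf T}\oplus\ker M$ is therefore integrable by Frobenius's theorem.

Let $(x_0,y_0)$ be the center of the given cube, let $z_0=(y_0,1)$, and take the leaf through $(x_0,z_0)$. Its two projections have constant rank. Locally, their images are submanifolds $\mathcal A$ and $\mathcal Z$, each of codimension $r$. The leaf has the same dimension as $\mathcal A\times\mathcal Z$, so locally it equals this product. Leaves depend smoothly on the base point, so the constants below are locally uniform.

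On $\mathcal A\times\mathcal Z$, the tangent spaces of the factors are $\ker M^{\mathsf T}$ and $\ker M$. Hence $\nabla_x\Phi$ does not depend on $z$ there, and $\nabla_z\Phi$ does not depend on $x$. The function
$$\Psi(x,z)=\Phi(x,z)-\Phi(x,z_0)-\Phi(x_0,z)+\Phi(x_0,z_0)$$
thus vanishes on $\mathcal A\times\mathcal Z$ together with its full gradient.

Take the parts of $\mathcal A$ and $\mathcal Z$ within $\rho/4$ of $x_0$ and $z_0$, and let $\mathcal A^+$ and $\mathcal Z^+$ be their $\sqrt\epsilon/4$-neighborhoods. Each has volume at least a constant times $\rho^{m+1}\epsilon^{r/2}$. Put $\gamma(x)=f(x,y_0)-f(x_0,y_0)$. Taylor's theorem gives
$$\Psi(x,z)=\theta\,[f(x,y)-f(x_0,y)]-\gamma(x)=O(\epsilon)\quad\text{on }\mathcal A^+\times\mathcal Z^+. \tag{9}$$

Since $\partial_\theta\Phi(\cdot,z_0)$ is constant on $\mathcal A$, the function $\gamma$ vanishes there and is $O(\sqrt\epsilon)$ on $\mathcal A^+$. So $\gamma$ varies by at most $\epsilon$ on some $A_1\subseteq\mathcal A^+$ whose volume is at least a constant times $\sqrt\epsilon\operatorname{vol}\mathcal A^+$.

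Let $A_2$ be the projection of $\mathcal Z^+$ to the $y$ coordinates. On $\mathcal Z^+$,
$$\theta\nabla_xf(x_0,y)=\nabla_xf(x_0,y_0)+O(\sqrt\epsilon).$$
For each $y$, this confines $\theta$ to an interval of length $O(\sqrt\epsilon)$. Hence $\operatorname{vol}A_2$ is at least a constant times $\operatorname{vol}\mathcal Z^+/\sqrt\epsilon$.

By (9), $A_1\times A_2$ is a hyperedge with tolerance $O(\epsilon)$. Its volume is at least a constant times $\rho^{2m+2}\epsilon^r$, which is condition 2. Finally, an analytic matrix has maximal rank on an open set of full measure. ∎

**Remark 1.** For comparison, let $p$ be uniform and let only the encoder speak. In the converse of Thm. 1, $V$ is then constant and all the decoder's cells are heavy for small $e$. Suppose the vectors $\nabla_xf(x,y)$, as $y$ varies, span $\mathbb R^{m_1}$ for almost every $x$. Near such an $x$, the inverse function theorem bounds the volume of $\tilde W_1$ by $O(\epsilon^{m_1})$ whenever $U$ is reliable. By (3), the one-way rate is $(m_1+o(1))L$, the cost of sending the source itself.

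**Example 1.** Let $n\ge2$, and let the inputs be uniform on small cubes where the following functions are analytic. The middle column describes the cone in which the multiples of $\nabla_xf$ sweep out a set of full dimension. Thm. 2 and Remark 1 give these coefficients of $\log(1/\epsilon)$.

| Function | Gradient cone | One-way | Interactive |
|---|---|---|---|
| Simple root of $\sum_{i<n}(x_i+y_i)z^i$ | $\theta(1,z,\dots,z^{n-1})$ | $n$ | $2$ |
| Simple eigenvalue of $X+Y$, symmetric $n\times n$ | $\theta vv^{\mathsf T}$ | $n(n+1)/2$ | $n$ |
| One entry of $(X+Y)^{-1}$, $n\times n$ | $uv^{\mathsf T}$ | $n^2$ | $2n-1$ |

The first function needs $n$ real messages for exact smooth computation [8]. Counting real messages can thus overstate the bit rate by an unbounded factor.

### 5.2 Decoder feedback

Let $n=k-1\ge2$ encoders each observe $q\ge1$ coordinates, let $d=1$, and let the decoder have no data. Broadcasting is then equivalent to letting the decoder relay messages at no cost.

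**Theorem 3.** *Suppose that, for every pair $j\ne l$, the matrix*
$$\begin{pmatrix}\partial_{x_l}\nabla_{x_j}f&\nabla_{x_j}f\\ (\nabla_{x_l}f)^{\mathsf T}&0\end{pmatrix}$$
*is nonsingular almost everywhere. Then*
$$\lim_{\epsilon\to0}\frac{R_\lambda(\epsilon)}{\log(1/\epsilon)}=\min\Big\{\sum_{j=1}^n\lambda_jc_j:\ c_j\ge1,\ \ c_j+c_l\ge q+1\text{ for }j\ne l\Big\}.$$
*In particular, the sum rate is $(n(q+1)/2+o(1))\log(1/\epsilon)$.*

*Proof.* Work near a point where all the matrices are nonsingular, so that every $\nabla_{x_j}f$ is nonzero. Let $A$ be a hyperedge there, and let $f_0$ be a value of $f$ on $A$. Then $|f-f_0|\le2\epsilon$ on $A$.

Freezing all variables but $x_j$ gives $\operatorname{vol}A_j=O(\epsilon)$. Now freeze all but $x_j$ and $x_l$, and apply Lemma 1 to $\theta\theta'(f-f_0)$ in the variables $(x_j,\theta)$ and $(x_l,\theta')$. Where $\theta=\theta'=1$ and $f=f_0$, its mixed Hessian is the displayed matrix. Hence $\operatorname{vol}A_j\operatorname{vol}A_l=O(\epsilon^{q+1})$. These bounds give condition 1 of Cor. 1.

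Every feasible vector $c$, with smallest coordinate $c_j$, dominates a convex combination of two feasible vectors. The first has all coordinates $(q+1)/2$. The second has 1 in position $j$ and $q$ elsewhere. It suffices to check condition 2 for these two.

For the first, take a cube of side $\sqrt\epsilon$, on which $f$ is affine up to $O(\epsilon)$. In each factor, keep the largest slice on which that terminal's linear term varies by at most $\epsilon$. Each slice has volume at least a constant times $\epsilon^{(q+1)/2}$.

For the second, restrict every $x_l$ with $l\neq j$ to a cube of side $\epsilon$. Freeze these variables at their centers, and keep the largest slice of the $j$th factor on which $f$ varies by at most $\epsilon$. Its volume is at least a constant times $\rho^q\epsilon$. Both products are hyperedges with tolerance $O(\epsilon)$. ∎

**Example 2.** The function $\|x_1+\dots+x_n\|^2$ satisfies the assumption. For uniform sources without feedback, Remark 1 applied to each encoder gives the sum-rate coefficient $nq$. Feedback lowers it to exactly $n(q+1)/2$.

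## 6 Conclusion

For smooth functions and Lipschitz densities, the interactive rate under maximal distortion equals the entropy of the product hypergraph to first order. A deterministic single-sample protocol attains it. The formula becomes a matrix rank for real-valued analytic functions of two sources, and a linear program for nondegenerate functions with feedback.

We have not determined the size of the $o(\log(1/\epsilon))$ term, and the single-sample results concern expected length. Worst-case length, and a closed form for vector-valued functions, remain open.

## References

[1] S. Basu, D. Seo, and L. R. Varshney, "Functional epsilon entropy," *Proc. Data Compression Conf.*, 2020. arXiv:1910.08276.

[2] S. Basu, D. Seo, and L. R. Varshney, "Hypergraph-based source codes for function computation under maximal distortion," arXiv:2204.02586, 2022.

[3] A. Orlitsky and J. R. Roche, "Coding for computing," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

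[4] N. Ma and P. Ishwar, "Some results on distributed source coding for interactive function computation," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[5] M. Braverman and A. Rao, "Information equals amortized communication," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[6] V. Misra, V. K. Goyal, and L. R. Varshney, "Distributed scalar quantization for computing: High-resolution analysis and extensions," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[7] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, 1980.

[8] Z.-Q. Luo and J. N. Tsitsiklis, "On the communication complexity of solving a polynomial equation," *SIAM J. Comput.*, vol. 20, 1991.

[9] Z.-Q. Luo and J. N. Tsitsiklis, "On the communication complexity of distributed algebraic computation," *J. ACM*, vol. 40, 1993.

[10] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, vol. 3, 1987.

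[11] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge Univ. Press, 1997.

[12] A. Ganor, G. Kol, and R. Raz, "Exponential separation of information and communication for Boolean functions," *J. ACM*, vol. 63, 2016.

[13] L. Hurwicz and S. Reiter, *Designing Economic Mechanisms*. Cambridge Univ. Press, 2006.

[14] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

[15] L. Hörmander, "Oscillatory integrals and multipliers on $FL^p$," *Ark. Mat.*, vol. 11, 1973.

[16] A. B. Wagner and V. Anantharam, "An infeasibility result for the multiterminal source-coding problem," arXiv:cs/0511103, 2005.

[17] C. T. Li and A. El Gamal, "Distributed simulation of continuous random variables," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[18] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

[19] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

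[20] L. Hörmander, *The Analysis of Linear Partial Differential Operators III*, Ch. XXI. Springer, 1985.
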